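# Wellposedness without Convexity under Rough Linear Perturbations

Claude

*Autonomous unpublished manuscript*

We ask whether a perturbation which does not involve the derivative can create wellposedness, instead of merely preserving it. We consider one-dimensional integrals of $\mathbf R^N$-valued functions, with $N$ arbitrary, whose integrands are coercive and locally semiconcave in time and state. For a class of continuous functions $p$, called rough, we prove that adding $\int p\cdot u$ makes all these problems Tikhonov wellposed in the extended sense. No convexity is assumed, and the same $p$ serves all integrands and all boundary data. It also yields ordinary optimal controls for all $C^2$ control problems with compact control set, dynamics of linear growth and free end point. Explicit Weierstrass series and almost all Brownian paths are rough. Rough functions exist with any modulus of continuity worse than Lipschitz, while no Lipschitz function can take their place. For fixed boundary data and a fixed coercive integrand, locally bounded, locally semiconcave in the state and only measurable in time, Tikhonov wellposedness holds for almost every Ornstein–Uhlenbeck path and for a generic continuous $p$.

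*Keywords:* calculus of variations, non-convex integrals, wellposedness, singular arcs, regularization by noise

*Mathematics Subject Classification:* 49K40, 49J05, 49J15

## 1. Introduction

A minimum problem is Tikhonov wellposed when its minimizing sequences converge to a unique solution. For integral functionals and the strong Sobolev topology, the main obstacle is the oscillation of derivatives. It is usually excluded by strict convexity of the integrand in the derivative, at least at the values taken by the minimizer (Visintin [18], Sychev [17]).

Bertirotti [2] derives Tikhonov wellposedness from such local strict convexity. She then proves that it survives a large class of perturbations which do not involve the derivative, and treats the linear perturbations of the quadratic functional completely. In her stability theorem the wellposedness of the unperturbed problem is a hypothesis. Here we ask whether the perturbation itself can supply this hypothesis. We consider

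$$I(u,p)=\int_0^1 f(t,u(t),\dot u(t))\,dt+\int_0^1 p(t)\cdot u(t)\,dt,\qquad u:[0,1]\to\mathbf R^N. \tag{1.1}$$

The second term is linear and weakly continuous, so it adds no convexity. Nevertheless, take the function with components

$$p_j(t)=\sum_{i\ge0,\ i\equiv j\ (\mathrm{mod}\ N)}2^{-i/2}\cos(2^it).$$

We show that, for every coercive $f$ of class $C^2$ and all boundary data, (1.1) has a minimizer and every minimizing sequence is strongly precompact. The same is true for almost every Brownian path, with an exceptional set independent of $f$.

Existence without convexity is known under structural conditions on the problem, see for example [1], [4], [8], [13], [14]. Among perturbation results, the closest to ours is due to Cellina and Mariconda [5]. They find a dense set of $\phi\in C(\mathbf R)$ such that the scalar integral $\int\phi(u)+h(\dot u)$ attains its minimum for every lower semicontinuous $h$ with suitable growth. Ioffe and Zaslavski [10] prove generic wellposedness for integrands convex in the derivative. Zaslavski [20] removes convexity by varying the whole integrand. Stegall's principle [16] gives wellposedness of a fixed problem (1.1) for a generic distribution $p\in W^{-1,q'}$, which says nothing about integrable $p$.

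In our main result $u$ is vector valued, the dependence of $f$ on its variables has no special structure, and the perturbation is chosen before $f$. This resembles regularization by noise for differential equations [3]. Our condition on $p$ is similar in spirit to the Hölder roughness of Hairer and Pillai [9].

When $N\ge2$, first order conditions cannot give the result: for every continuous $p$ there are integrands with extremals along which strict convexity fails everywhere (Example 5.5). We therefore use minimality. Suppose that the convexified integrand is affine in a direction $d(t)$ along a minimizer. A second order argument shows that oscillations of wavelength $h$ in this direction cost only $O(h^2)$. We then translate the oscillating curve in time by $\pm h$, as in the variational difference quotient method of Savaré [15]. On average this raises the first integral in (1.1) by at most $O(h^2)$, while a rough $p$ allows a larger gain in the second.

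Section 2 contains the definitions and the reduction to strict convexity at a point. Section 3 proves the main theorem and its counterpart for nonlinear control systems. Section 4 deals with integrands measurable in time and with wellposedness by perturbations. Section 5 constructs rough functions and tests the assumptions.

## 2. Definitions and preliminaries

Fix $N\ge1$, $q>1$ and $x_0,x_1\in\mathbf R^N$. Let $q'$ be the conjugate exponent. We minimize (1.1) on

$$W=\{u\in W^{1,q}([0,1],\mathbf R^N):u(0)=x_0,\ u(1)=x_1\},$$

endowed with the strong topology. The letter $C$ denotes constants which may change from line to line. We use the following conditions on $f=f(t,s,v)$.

**(H1)** $f$ is measurable in $t$, continuous in $(s,v)$ and bounded on bounded sets. For some $\mu>0$ and $1\le\beta<q$,
$$f(t,s,v)\ge\mu|v|^q-C(1+|s|^\beta).$$

**(H2)** For every $R$ there is $K$ such that $s\mapsto f(t,s,v)-K|s|^2$ is concave on $\{|s|\le R\}$, for all $t$ and all $|v|\le R$.

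**(H3)** For every $R$ there is $K$ such that $(t,s)\mapsto f(t,s,v)-K(t^2+|s|^2)$ is concave on $[0,1]\times\{|s|\le R\}$, for all $|v|\le R$.

Condition (H3) implies (H2). It holds if the second derivatives of $f$ in $(t,s)$ exist and are continuous.

**Definition 2.1** ([7], [21]). A minimum problem is *Tikhonov wellposed in the extended sense* if it has minimizers and each minimizing sequence has a subsequence converging to one of them. If moreover the minimizer is unique, it is *Tikhonov wellposed*. Given a convergence on the parameters, *wellposedness by perturbations* at $p$, in either sense, requires the same of all sequences $u_n$ with $I(u_n,p_n)-\inf I(\cdot,p_n)\to0$ for some $p_n\to p$.

Let $\mathcal X=C([-1,2],\mathbf R^N)$. Let $\mathcal G$ be the set of those $\gamma\in\mathcal X$ for which no projection $e\cdot\gamma$, $e\neq0$, is of class $C^1$ on $[0,1]$.

**Definition 2.2.** A function $p\in C([0,1],\mathbf R^N)$ is *rough* if there are positive numbers $h_n\to0$ and $\rho_n$, with $\rho_n/h_n\to\infty$, such that the magnified paths

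$$p_{n,t}(x)=\frac{p(t+h_nx)-p(t)}{\rho_n},\qquad x\in[-1,2],\quad t\in[h_n,1-2h_n],$$

satisfy the following conditions.

1. $\sup_n\int\|p_{n,t}\|_\infty^2\,dt<\infty$.
2. The images of Lebesgue measure under $t\mapsto p_{n,t}$ converge weakly to a probability measure $\pi$ on $\mathcal X$, concentrated on a Borel subset of $\mathcal G$.

We call $(h_n,\rho_n)$ the scales of $p$. Any subsequence of the scales will do as well. Roughness is preserved by adding a Lipschitz function and by multiplying by a nonzero constant.

Let $g(t,s,\cdot)$ be the convex envelope of $f(t,s,\cdot)$. Let $J(u,p)$ be (1.1) with $g$ in place of $f$, and put $V(p)=\inf_WJ(\cdot,p)$.

**Lemma 2.3.** *Assume* (H1) *and* (H2). *Then $g$ satisfies* (H1) *and* (H2), *and it satisfies* (H3) *if $f$ does. For continuous $p$ the functional $J(\cdot,p)$ has minimizers, and each of them is locally Lipschitz on an open set of full measure.*

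**Proof.** By superlinearity and Carathéodory's theorem,

$$g(t,s,v)=\min\Big\{\sum_{i=0}^N\lambda_if(t,s,v_i):\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iv_i=v\Big\}. \tag{2.1}$$

The function $g$ inherits the bounds in (H1). It is measurable in $t$, since conjugates may be computed over rational points.

For $|s|,|v|\le R$ the subgradients of $g(t,s,\cdot)$ at $v$ are bounded. In an optimal decomposition, each $v_i$ with $\lambda_i>0$ is a contact point of $f(t,s,\cdot)$ with a corresponding supporting affine function. Hence $|v_i|\le R'$, with $R'$ independent of $t,s,v$. Restricting (2.1) to such $v_i$, we see that $g$ inherits (H2) and (H3), because an infimum of concave functions is concave. Being locally bounded, semiconcave in $s$ and convex in $v$, $g$ is locally Lipschitz in $(s,v)$, uniformly in $t$. Minimizers exist by Tonelli's theorem.

We now use the theorem of Clarke and Vinter [6]. Let $L$ be locally bounded, measurable in $t$, convex in $v$, and locally Lipschitz in $(s,v)$ uniformly in $t$. Assume $L\ge\theta(|v|)-C|s|$ with $\theta$ convex and superlinear. Then every absolutely continuous minimizer of $\int L$ with fixed end points is locally Lipschitz on an open set of full measure.

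Given a minimizer $u$ of $J(\cdot,p)$, this applies to
$$L=\max\{g,\ \mu|v|^q-C(1+\|u\|_\infty^\beta)\}+p(t)\cdot s.$$
Indeed $L\ge g+p\cdot s$, with equality along $u$, and arcs of finite action belong to $W^{1,q}$. □

For $u\in W$, let $\Sigma(u)$ be the set of those $t$ for which $\dot u(t)$ is the midpoint of a nondegenerate segment on which $g(t,u(t),\cdot)$ is affine. It is Lebesgue measurable by the projection theorem. Outside $\Sigma(u)$, the point of the epigraph of $g(t,u(t),\cdot)$ on the graph over $\dot u(t)$ is extreme. This is strict convexity at a point, as in [17] and [2]. The next statement is a standard consequence of the ideas of [17], [18].

**Proposition 2.4.** *Assume* (H1) *and* (H2), *and let $p$ be continuous. If $|\Sigma(u)|=0$ for every minimizer $u$ of $J(\cdot,p)$, then $I(\cdot,p)$ has the same minimizers and is Tikhonov wellposed in the extended sense.*

**Proof.** A probability measure on a closed convex subset of $\mathbf R^{N+1}$ whose barycenter is an extreme point is a Dirac mass. Hence (2.1) gives $f=g$ almost everywhere along each minimizer of $J$. Since $I\ge J$, the two functionals have the same minimum and the same minimizers.

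A minimizing sequence $u_n$ is bounded in $W^{1,q}$. Along a subsequence, $u_n\to u$ weakly and uniformly, and $\dot u_n$ generates a Young measure $\nu_t$. Then

$$V(p)\ge\int_0^1\Big[\int g(t,u,v)\,d\nu_t(v)+p\cdot u\Big]dt\ge J(u,p)\ge V(p).$$

So $u$ is a minimizer and Jensen's inequality is an equality. It follows that $\nu_t$ is a Dirac mass, and we may assume $\dot u_n\to\dot u$ almost everywhere.

The functions $f(t,u_n,\dot u_n)$ are uniformly bounded below and converge almost everywhere to $f(t,u,\dot u)$, with convergence of the integrals. Hence they converge in $L^1$. By (H1) the sequence $|\dot u_n|^q$ is equi-integrable, and Vitali's theorem concludes the proof. □

## 3. Tikhonov wellposedness

### 3.1. Auxiliary results

The first lemma turns a lower bound for a degenerate quadratic form into an upper bound. The matrix $P$ in its proof comes from the theory of singular linear-quadratic problems (Jacobson and Speyer [11], Molinari [12]). We give the details, since our coefficients are merely measurable and controllability is not assumed.

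**Lemma 3.1.** *Let $T_1$ be a compact interval and let $\alpha,d\in L^\infty(T_1,\mathbf R^N)$, with $d$ not almost everywhere zero. For scalar $c\in L^\infty(T_1)$ put $w_c(t)=\int_{\min T_1}^tc\,d$. Assume that, for some $K\ge0$,*

$$\int_{T_1}\big(c\,\alpha\cdot w_c+K|w_c|^2\big)\,dt\ge0\qquad\text{whenever }\int_{T_1}c\,d=0. \tag{3.1}$$

*Then there are a constant $C$ and a compact interval $T$ interior to $T_1$, on which $d$ is not almost everywhere zero, such that*
$$\int_Tc\,\alpha\cdot w_c\,dt\le C\|w_c\|_\infty^2$$
*whenever $c$ vanishes outside $T$ and $\int c\,d=0$.*

**Proof.** (Step 1) For a subinterval $S$ consider the subspace $Y(S)=\{\int_Sc\,d:c\in L^\infty\}$, which increases with $S$. Replace $T_1$ by a compact subinterval for which its dimension is positive and minimal. Then every $Y(S)$ is either $\{0\}$ or $Y:=Y(T_1)$.

Divide $T_1$ into three consecutive intervals $T_-,T,T_+$, each meeting $\{d\ne0\}$ in positive measure. There are linear maps $y\mapsto c_y^\pm$ from $Y$ to $L^\infty(T_\pm)$ with $\int c_y^\pm d=y$.

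For $t\in T$ let $Q_t(c)$ be the integral in (3.1), taken up to time $t$, and put
$$P_t(y)=\inf\{Q_t(c):w_c(t)=y\},\qquad y\in Y.$$
Using $c_y^-$ we get $P_t(y)\le C|y|^2$. Any $c$ with $w_c(t)=y$ can be continued by zero up to $T_+$ and by $-c_y^+$ on $T_+$. Thus (3.1) gives $Q_t(c)\ge-C|y|^2$.

Consequently $Q_t(c)+C|w_c(t)|^2$ is the square of a Hilbert seminorm. A quotient of such a seminorm is again a Hilbert seminorm. Therefore $P_t(y)=P(t)y\cdot y$, with $P(t)$ a symmetric operator on $Y$, bounded uniformly in $t\in T$.

(Step 2) Let $t<t'$ in $T$, $y\in Y$ and $w(\tau)=y+\int_t^\tau c\,d$. By concatenation,

$$P_{t'}(w(t'))\le P_t(y)+\int_t^{t'}\big(c\,\alpha\cdot w+K|w|^2\big)\,d\tau. \tag{3.2}$$

The choice $c=0$ shows that $P(t)-Kt\,\mathrm{Id}$ is nonincreasing. Hence $P$ has bounded variation.

Let $t$ be a differentiability point of $P$ and a Lebesgue point of $\alpha$ and $d$. Then $d(t)\in Y$. Taking $c$ constant in (3.2) and letting $t'\downarrow t$, we obtain
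$$\dot P(t)y\cdot y+2c\,P(t)d(t)\cdot y\le c\,\alpha(t)\cdot y+K|y|^2 .$$
Since $c\in\mathbf R$ is arbitrary, $\alpha(t)\cdot y=2P(t)d(t)\cdot y$ for all $y\in Y$. For $c$ as in the statement, integration by parts gives
$$\int_Tc\,\alpha\cdot w_c\,dt=\int_T2P\dot w_c\cdot w_c\,dt=-\int_Tw_c\cdot(dP)\,w_c\le C\|w_c\|_\infty^2.\qquad\square$$

Given an interval $T$, a function $k\in L^\infty([0,1],\mathbf R^m)$ and $h>0$, let $\mathcal C(T,k,h)$ be the set of measurable $c:[0,1]\to[-1,1]$ with the following property: $c$ vanishes outside finitely many nonoverlapping subintervals of $T$ of length $h$, and $\int c\,k=0$ on each of them. For such $c$, the primitive $\int_0^tc\,k$ vanishes outside $T$ and is bounded by $h\|k\|_\infty$.

We also write $A(t)=\int_0^tp$ and
$$S_hp(t)=\int_0^h[p(t+\sigma)-p(t-\sigma)]\,d\sigma=A(t+h)+A(t-h)-2A(t).$$
Throughout, $r$ ranges over $\{1,\frac12,\frac13,\dots\}$.

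**Lemma 3.2.** *Let $p$ be rough with scales $(h_n,\rho_n)$. Let $T\subset(0,1)$ be a compact interval, $d\in L^\infty([0,1],\mathbf R^N)$ and $k\in L^\infty([0,1],\mathbf R^m)$. If for every $r$*

$$\sup_{c\in\mathcal C(T,k,h_n)}\int_Tc\,d\cdot S_{rh_n}p\,dt=o(h_n\rho_n), \tag{3.3}$$

*then $d=0$ almost everywhere in $T$.*

**Proof.** (Step 1) If $[t,t+h_n]\subset T$, put
$$\delta_n(t,r)=\min_{y\in\mathbf R^m}\int_0^1\big|d(t+h_nx)\cdot S_rp_{n,t}(x)-k(t+h_nx)\cdot y\big|\,dx,$$
and put $\delta_n(t,r)=0$ otherwise. We have $S_{rh_n}p(t+h_nx)=h_n\rho_nS_rp_{n,t}(x)$. By the duality between $L^1$ and $L^\infty$,
$$h_n^2\rho_n\,\delta_n(t,r)=\max\Big\{\int_t^{t+h_n}c\,d\cdot S_{rh_n}p:\ |c|\le1,\ \int_t^{t+h_n}c\,k=0\Big\}$$
whenever $[t,t+h_n]\subset T$.

Sum over $t\in\tau+h_n\mathbf Z$, use (3.3), and integrate over $\tau\in[0,h_n)$. This gives $\int\delta_n(t,r)\,dt\to0$. By continuity of translations, the function $t\mapsto\int_0^1|d(t+h_nx)-d(t)|\,dx$ also tends to zero in $L^1(T)$.

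(Step 2) Suppose the conclusion fails. Pass to a subsequence and apply Egorov's theorem. We find a compact set $E$ of positive measure, interior to $T$, on which $|d|$ is bounded and bounded away from zero, and on which each of these countably many sequences tends to zero uniformly.

Choose a compact set $\mathcal K\subset\mathcal G$ with $\pi(\mathcal K)>1-|E|$. For any open neighborhood of $\mathcal K$ and large $n$, the set of $t$ for which $p_{n,t}$ lies in that neighborhood has measure greater than $1-|E|$, so it meets $E$. Along a further subsequence we thus find $t_n\in E$ such that
$$p_{n,t_n}\to\gamma\in\mathcal K\ \text{ uniformly},\qquad d(t_n)\to e\ne0.$$

For each $r$, the function $e\cdot S_r\gamma$ is then the limit in $L^1(0,1)$ of functions $k(t_n+h_n\,\cdot)\cdot y_{n,r}$. For fixed $n$ any $m+1$ of these are linearly dependent, and linear dependence passes to the limit. So the functions $e\cdot S_r\gamma$ span a subspace $\mathcal E\subset C([0,1])$ of dimension at most $m$.

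As $r\to0$, we have $r^{-2}e\cdot S_r\gamma\to e\cdot\dot\gamma$ in the sense of distributions on $(0,1)$. Finite dimensional subspaces are closed, hence $e\cdot\dot\gamma\in\mathcal E$. Thus $e\cdot\gamma$ is of class $C^1$ on $[0,1]$, contradicting $\gamma\in\mathcal G$. □

**Lemma 3.3.** *Let $p$ be rough, let $\eta\in C_c^\infty(0,1)$ with $|\eta|\le1$, and put*
$$\Theta_h(t)=A(t+h\eta(t))+A(t-h\eta(t))-2A(t).$$
*Then $\int\Theta_{rh_n}\cdot\varphi\,dt=o(h_n\rho_n)$ for every $r$ and every $\varphi$ square integrable on the support of $\eta$.*

**Proof.** For large $n$ we have $|\Theta_{rh_n}(t)|\le2h_n\rho_n\|p_{n,t}\|_\infty$ on the support of $\eta$, and $\Theta_{rh_n}=0$ elsewhere. So $\Theta_{rh_n}/(h_n\rho_n)$ is bounded in $L^2$, and it suffices to consider smooth $\varphi$.

The substitution $\tau=t+h\eta(t)$ shows that $\int A(t+h\eta(t))\cdot\varphi(t)\,dt$ is a smooth function of $h$ near $0$. Its second difference is therefore $O(h^2)$. Finally, $h_n^2=o(h_n\rho_n)$. □

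### 3.2. Integral functionals

We first estimate the cost of variations in the directions where strict convexity fails. No regularity in $t$ is needed for this.

**Proposition 3.4.** *Assume* (H1) *and* (H2). *Let $p$ be continuous and let $u$ be a minimizer of $J(\cdot,p)$ with $|\Sigma(u)|>0$. Then there are a compact interval $T\subset(0,1)$ on which $u$ is Lipschitz, a function $d\in L^\infty([0,1],\mathbf R^N)$ not almost everywhere zero in $T$, and a constant $C$, such that*

$$J(u+w,p)\le J(u,p)+C\|w\|_\infty^2,\qquad w(t)=\int_0^tc\,d, \tag{3.4}$$

*whenever $|c|\le1$, $c$ vanishes outside $T$ and $\int c\,d=0$.*

**Proof.** By Lemma 2.3, $u$ is Lipschitz on a compact interval $T_1$ with $|\Sigma(u)\cap T_1|>0$. The measurable selection theorem provides $d$, with $|d|\le1$ and $d\ne0$ almost everywhere on $\Sigma(u)\cap T_1$, such that $g(t,u,\cdot)$ is affine on $[\dot u-d,\dot u+d]$. We set $d=0$ elsewhere.

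By (H2) for $g$, we can also select $\alpha^\pm\in L^\infty(T_1,\mathbf R^N)$ such that
$$g(t,u+y,\dot u\pm d)\le g(t,u,\dot u\pm d)+\alpha^\pm\cdot y+K|y|^2\qquad\text{for }|y|\le1.$$
Put $\alpha=(\alpha^+-\alpha^-)/2$.

Let $c$ vanish outside $T_1$, with $|c|\le1$ and $\int c\,d=0$. By convexity,
$$g(t,u+w,\dot u+cd)\le\tfrac{1+c}2\,g(t,u+w,\dot u+d)+\tfrac{1-c}2\,g(t,u+w,\dot u-d).$$
Since $g(t,u,\dot u)$ is the average of the two values $g(t,u,\dot u\pm d)$, we get
$$0\le J(u+w,p)-J(u,p)\le\Lambda(c)+\int_{T_1}\big(c\,\alpha\cdot w+K|w|^2\big)\,dt,$$
where $\Lambda$ is linear in $c$.

Replacing $c$ by $\pm\varepsilon c$ and letting $\varepsilon\to0$ shows that $\Lambda(c)=0$. By homogeneity (3.1) holds, and Lemma 3.1 gives (3.4). □

We come to the main result.

**Theorem 3.5.** *Let $p:[0,1]\to\mathbf R^N$ be rough. Then for every $q>1$, every $f$ satisfying* (H1) *and* (H3), *and all boundary data, the problem $(W,I(\cdot,p))$ is Tikhonov wellposed in the extended sense. In particular it has a solution. Moreover $|\Sigma(u)|=0$ for every solution $u$.*

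**Proof.** Write $J=J(\cdot,p)$. By Proposition 2.4 it suffices to exclude a minimizer $u$ of $J$ with $|\Sigma(u)|>0$. Suppose there is one, and take $T$ and $d$ from Proposition 3.4.

(Step 1) We construct a cut-off function. Choose $N+1$ disjoint compact intervals interior to $T$, each meeting $\{d\ne0\}$ in positive measure. Choose smooth functions $\eta_j$ with values in $[0,1]$ and disjoint supports interior to $T$, such that $\eta_j=1$ on the $j$-th interval.

The $N+1$ vectors $\int\dot\eta_j\dot u$ are linearly dependent. Divide a dependence relation by its coefficient of largest modulus. We obtain a smooth $\eta$, supported in the interior of $T$, with
$$|\eta|\le1,\qquad\int\dot\eta\,\dot u\,dt=0,\qquad\eta=1\text{ on }T_0,$$
where $T_0$ is one of the chosen intervals. The function $\zeta(t)=\int_0^t\dot\eta\,\dot u$ vanishes outside $T$.

(Step 2) Fix $r$ and put $h=rh_n$, with $n$ large. Let $c\in\mathcal C(T_0,d,h_n)$ and $z=u+\int_0^tc\,d$. By (3.4),

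$$J(z)\le J(u)+Ch_n^2. \tag{3.5}$$

Here and below the constants do not depend on $c$ or $n$. Define $z_\pm\in W$ by
$$z_\pm(t\pm h\eta(t))=z(t)\pm h\zeta(t).$$
Since $c\dot\eta=0$ almost everywhere, we have $\dot\zeta=\dot\eta\dot z$. Hence $\dot z_\pm(t\pm h\eta(t))=\dot z(t)$. Integrating the linear term by parts and changing variables, we find
$$J(z_\pm)=A(1)\cdot x_1+\int_0^1\big[g_\pm-A(t\pm h\eta)\cdot\dot z\big](1\pm h\dot\eta)\,dt,$$
where $g_\pm=g(t\pm h\eta,z\pm h\zeta,\dot z)$.

Outside $T$ the integrand is that of $J(z)$. On $T$ the functions $z$ and $\dot z$ are uniformly bounded. By (H3) for $g$, and the local Lipschitz continuity which it implies,
$$g_++g_-\le2g(t,z,\dot z)+Ch^2,\qquad|g_+-g_-|\le Ch.$$
The function $A$ is Lipschitz as well. Therefore
$$2J(u)\le J(z_+)+J(z_-)\le2J(z)-\int\Theta_h\cdot\dot z\,dt+Ch^2.$$

Now $\dot z=\dot u+cd$, and $\Theta_h=S_hp$ on $T_0$. Together with (3.5) this yields
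$$\int_{T_0}c\,d\cdot S_{rh_n}p\,dt\le Ch_n^2-\int\Theta_{rh_n}\cdot\dot u\,dt.$$
The right-hand side does not depend on $c$, and it is $o(h_n\rho_n)$ by Lemma 3.3. Lemma 3.2 gives $d=0$ almost everywhere in $T_0$, a contradiction. □

### 3.3. Nonlinear control systems

The method also applies when the derivative is constrained. Let $U$ be a compact metric space and consider the problem

$$\text{minimize }\int_0^1\big[\ell(t,u,a)+p\cdot u\big]dt+\psi(u(1)),\qquad\dot u=b(t,u,a),\quad u(0)=x_0,\quad a(t)\in U. \tag{3.6}$$

We assume that $b(t,s,a)\in\mathbf R^N$ and $\ell(t,s,a)\in\mathbf R$ are continuous, together with their first and second derivatives in $(t,s)$. We also assume $|b|\le C(1+|s|)$ and $\psi\in C^2(\mathbf R^N)$.

A relaxed control is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. Its trajectory and its cost $F(\nu)$ are defined by averaging $b$ and $\ell$ against $\nu_t$. All trajectories stay in a fixed ball. Relaxed controls form a sequentially weak\* compact set, on which the cost and the trajectory, in the uniform norm, depend continuously [19].

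For systems linear in the state, optimal controls exist without convexity by Neustadt's theorem [13]. A rough $p$ makes linearity unnecessary.

**Theorem 3.6.** *Let $p$ be rough. For all $U,b,\ell,\psi,x_0$ as above the following statements hold.*

1. *If $\nu$ is an optimal relaxed control with trajectory $u$, then for almost every $t$ we have $b(t,u(t),a)=\dot u(t)$ for $\nu_t$-almost every $a$.*
2. *Problem* (3.6) *has an ordinary optimal control. The trajectories of any minimizing sequence have a subsequence converging strongly in $W^{1,q}$ to an optimal trajectory.*

**Proof.** (Step 1) Suppose that (1) fails. For a suitable coordinate $i$ and a small $\kappa>0$, the function
$$\varphi(t,a)=\kappa\,[b_i(t,u(t),a)-\dot u_i(t)]$$
satisfies $|\varphi|\le1$ and $\int\varphi\,d\nu_t=0$, and
$$d(t)=\int b(t,u(t),a)\,\varphi(t,a)\,d\nu_t(a)$$
is not almost everywhere zero. Indeed $d_i$ is $\kappa$ times a variance.

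For $|c|\le1$ consider the relaxed control $\nu^c_t=(1+c(t)\varphi(t,\cdot))\nu_t$, with trajectory $z=u+w$. Then

$$|\dot w-cd|\le C|w|. \tag{3.7}$$

Let a bar denote the average against $\nu_t$ at $s=u(t)$. Define $\xi$ by
$$\dot\xi=-\bar b_s^{\,\top}\xi-\bar\ell_s-p,\qquad\xi(1)=\nabla\psi(u(1)).$$
Put $H=\ell+\xi(t)\cdot b$, $\lambda=\overline{H\varphi}$ and $\alpha=\overline{H_s\varphi}$. From Taylor's formula and the identity $\xi(1)\cdot w(1)=\int(\dot\xi\cdot w+\xi\cdot\dot w)$ we get

$$0\le F(\nu^c)-F(\nu)\le\int_0^1c\,(\lambda+\alpha\cdot w)\,dt+C\int_0^1|w|^2dt+C|w(1)|^2. \tag{3.8}$$

Let $\dot\Phi=\bar b_s\Phi$ with $\Phi(0)=\mathrm{Id}$, and put $y_c(t)=\int_0^tc\,\Phi^{-1}d$. If $c$ is replaced by $\varepsilon c$, then $w/\varepsilon\to\Phi y_c$ uniformly as $\varepsilon\to0$. At first order, (3.8) gives $\lambda=0$ almost everywhere. At second order it gives
$$\int_0^1\big(c\,\Phi^\top\alpha\cdot y_c+K|y_c|^2\big)dt\ge0\qquad\text{whenever }y_c(1)=0.$$
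Let $T$ be the interval which Lemma 3.1 provides for the pair $\Phi^\top\alpha,\ \Phi^{-1}d$.

(Step 2) Put $k=(\Phi^{-1}d,\alpha)$ and let $c\in\mathcal C(T,k,h_n)$. Then $|y_c|\le Ch_n$, and Lemma 3.1 gives $\int c\,\alpha\cdot\Phi y_c\le Ch_n^2$.

By (3.7), the remainder $\tilde w=w-\Phi y_c$ satisfies $|\dot{\tilde w}|\le C(|\tilde w|+|y_c|)$. By Gronwall's lemma, $\tilde w$, $\dot{\tilde w}$ and $w$ are bounded by $Ch_n$. The primitive of $c\alpha$ is bounded by $Ch_n$ and vanishes at both end points. Integration by parts then gives $|\int c\,\alpha\cdot\tilde w|\le Ch_n^2$. Hence

$$F(\nu^c)\le F(\nu)+Ch_n^2,\qquad|\dot z-\dot u-cd|\le Ch_n. \tag{3.9}$$

(Step 3) Fix $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\eta=1$ on $T$. For small $|h|$, let $\nu^{c,h}$ be the control which takes the value $\nu_t^c$ at time $t+h\eta(t)$. Let $Z_h(t)$ be the state of its trajectory at that time. Then $Z_0=z$ and
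$$\dot Z_h=(1+h\dot\eta)\int b(t+h\eta,Z_h,a)\,d\nu_t^c(a).$$
The right-hand side is of class $C^2$ in $h$ and in the state, with bounds independent of $t$ and $c$. Therefore
$$\|Z_h-z\|_{W^{1,\infty}}\le C|h|,\qquad\|Z_h+Z_{-h}-2z\|_{W^{1,\infty}}\le Ch^2.$$

The cost of this control is
$$\begin{aligned}F(\nu^{c,h})={}&\int_0^1(1+h\dot\eta)\int\ell(t+h\eta,Z_h,a)\,d\nu^c_t\,dt+\psi(Z_h(1))+A(1)\cdot Z_h(1)\\&-\int_0^1A(t+h\eta)\cdot\dot Z_h\,dt.\end{aligned}$$
The second difference in $h$ of the first line is $O(h^2)$. Since $A$ is Lipschitz, that of the second line is $-\int\Theta_h\cdot\dot z+O(h^2)$. Thus
$$2F(\nu)\le2F(\nu^c)-\int\Theta_h\cdot\dot z\,dt+Ch^2.$$

Take $h=rh_n$. By (3.9), the bound $|\Theta_h|\le Ch$ and Lemma 3.3,
$$\int_Tc\,d\cdot S_{rh_n}p\,dt\le Ch_n^2-\int\Theta_{rh_n}\cdot\dot u\,dt=o(h_n\rho_n).$$
Lemma 3.2 gives $d=0$ almost everywhere in $T$. This contradiction proves (1).

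(Step 4) Let $\nu$ be any optimal relaxed control. By (1) and measurable selection there is an ordinary control $a(t)$ with $b(t,u,a(t))=\dot u$ and $\ell(t,u,a(t))\le\bar\ell$. It is optimal, and the ordinary and relaxed minima coincide.

A minimizing sequence of ordinary controls therefore has a subsequence converging to an optimal relaxed control $\nu$. For the corresponding trajectories, (1) gives
$$\int_0^1|\dot u_n-\dot u|^q\,dt\to\int_0^1\!\!\int|b(t,u,a)-\dot u|^q\,d\nu_t\,dt=0.\qquad\square$$

**Remark 3.7.** Suppose that $U$ is a compact convex subset of a Euclidean space, that $b$ and $\ell$ are affine in $a$, and that $b$ is injective in $a$. Then, for rough $p$, every optimal control takes extreme values almost everywhere. Otherwise it would be the midpoint of two different controls, and their mixture with equal weights would contradict (1).

## 4. Wellposedness by perturbations

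The stability theorem of [2] concerns integrands which are only measurable in $t$. No single $p$ can serve all of these, because $f$ may contain the term $-p(t)\cdot s$. We therefore fix $f$ and choose $p$ at random. Translations of the curve are replaced by translations of $p$, which preserve its law.

Let $B$ be a standard two-sided Brownian motion in $\mathbf R^N$, and let $X$ be the stationary Ornstein–Uhlenbeck process, $dX=-X\,dt+dB$.

**Lemma 4.1.** *Almost surely, $B$ and $X$ are rough on $[0,1]$, with scales $h_n=2^{-n}$ and $\rho_n=\sqrt{h_n}$.*

**Proof.** Each $B_{n,t}$ is distributed according to the two-sided Wiener measure $\pi$ on $\mathcal X$. Moreover $B_{n,t}$ and $B_{n,t'}$ are independent if $|t-t'|>3h_n$.

For $\Psi\in L^2(\pi)$, the variable $\int\Psi(B_{n,t})\,dt$ thus has mean $(1-3h_n)\int\Psi\,d\pi$ and variance $O(h_n)$. By the Borel–Cantelli lemma it converges almost surely to $\int\Psi\,d\pi$. Apply this to $\|\cdot\|_\infty^2$ and to a countable convergence determining family of bounded continuous functions.

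For $\pi$-almost every path, the dyadic quadratic variation matrix on $[0,1]$ is the identity. Such paths belong to $\mathcal G$. Finally, $X-B$ is of class $C^1$. □

**Theorem 4.2.** *Fix the boundary data and an integrand $f$ satisfying* (H1) *and* (H2). *Then $(W,I(\cdot,X))$ is almost surely Tikhonov wellposed. Moreover, the functions $p$ for which $(W,I(\cdot,p))$ is Tikhonov wellposed form a dense $G_\delta$ set, both in $C([0,1],\mathbf R^N)$ and in $L^1([0,1],\mathbf R^N)$.*

**Proof.** (Step 1) Uniqueness follows from the usual differentiability argument. The function $V$ is finite, concave and continuous on $C([0,1],\mathbf R^N)$. For smooth $\varphi$, the function $\lambda\mapsto V(p+\lambda\varphi)$ is differentiable outside a countable set. By the Cameron–Martin theorem, $X$ and $X+\lambda\varphi$ have equivalent laws on $[0,1]$. Fubini's theorem then shows that $\lambda\mapsto V(X+\lambda\varphi)$ is almost surely differentiable at $0$.

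The derivative equals $\int\varphi\cdot u$ for every minimizer $u$ of $J(\cdot,X)$. Let $\varphi$ run through a countable dense set. We conclude that this minimizer $u$ is almost surely unique, and that it is a measurable $W$-valued random variable.

Comparison with the affine element of $W$ gives, by (H1),
$$\|\dot u\|_q^q+|V(X)|\le C(1+\|X\|_\infty^{q'}).$$
Hence $V(X)$ is integrable and $\dot u\in L^q(\Omega\times[0,1])$, where $\Omega$ is the probability space.

(Step 2) Put $X^\pm=X(\cdot\pm h)$ and
$$D_h=J(u,X^+)-V(X^+)+J(u,X^-)-V(X^-)\ge0.$$
The function $X^++X^--2X$ is the derivative of $S_hX$. Therefore
$$D_h=2V(X)-V(X^+)-V(X^-)+\big[S_hX\cdot u\big]_0^1-\int_0^1S_hX\cdot\dot u\,dt.$$
The process is stationary and centered, and the boundary values of $u$ are deterministic. It follows that
$$\mathbf E D_h=-\mathbf E\int_0^1S_hX\cdot\dot u\,dt.$$

The Gaussian fields $h^{-3/2}S_hX$ have bounded variance, so they are bounded in $L^{q'}(\Omega\times[0,1])$. For a test function $\varphi$ on $(0,1)$ and small $h$,
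$$\Big|\int S_hX\cdot\varphi\,dt\Big|=\Big|\int X\cdot S_h\varphi\,dt\Big|\le Ch^2\|X\|_\infty.$$
Products of test functions and bounded random variables span a dense subspace of $L^q(\Omega\times[0,1])$. Hence $h^{-3/2}S_hX\to0$ weakly, and $\mathbf ED_h=o(h^{3/2})$.

Since $D_h\ge0$, there is a subsequence of the scales along which, almost surely, $D_{rh_n}=o(h_n^{3/2})$ for every $r$.

(Step 3) Fix a rough sample path with the properties found in Steps 1 and 2. Suppose $|\Sigma(u)|>0$, and take $T$ and $d$ from Proposition 3.4. Let $c\in\mathcal C(T,d,h_n)$, $w=\int_0^tc\,d$ and $h=rh_n$. The inequalities $V(X^\pm)\le J(u+w,X^\pm)$ and (3.4) give
$$D_h\ge-2\big[J(u+w,X)-J(u,X)\big]+\int S_hX\cdot\dot w\,dt\ge-Ch_n^2+\int_Tc\,d\cdot S_hX\,dt.$$
So (3.3) holds, and Lemma 3.2 gives $d=0$ almost everywhere in $T$, a contradiction. Thus $|\Sigma(u)|=0$, and the first assertion follows from Proposition 2.4.

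(Step 4) Let $M(p,\varepsilon)$ be the set of $\varepsilon$-minimizers of $I(\cdot,p)$. This functional is strongly lower semicontinuous by Fatou's lemma. By the Furi–Vignoli criterion [7, Chapter I], it is Tikhonov wellposed if and only if $\inf_{\varepsilon>0}\operatorname{diam}M(p,\varepsilon)=0$.

By coercivity, $M(\tilde p,\varepsilon/2)\subset M(p,\varepsilon)$ whenever $\tilde p$ is close enough to $p$ in $L^1$. So this infimum is upper semicontinuous in $p$, and its zero set is a $G_\delta$ in both spaces. It is dense because the law of $X$ has full support in $C([0,1],\mathbf R^N)$. □

We now endow the parameter space $L^1([0,1],\mathbf R^N)$ with the norm of $W^{-1,q'}$, the dual of $W_0^{1,q}$. For $q=2$ and $N=1$ this is the convergence of [2, Example 5.1], which is shown there to be the weakest possible for the quadratic functional.

**Corollary 4.3.** *With respect to this convergence, the problems of Theorem 3.5 are wellposed by perturbations in the extended sense. The Tikhonov wellposed problems of Theorem 4.2 are wellposed by perturbations.*

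**Proof.** Let $\varepsilon_n=\|p_n-p\|_{W^{-1,q'}}\to0$ and $I(u_n,p_n)-\inf I(\cdot,p_n)\to0$. If $u$ minimizes $I(\cdot,p)$, then
$$I(u_n,p)\le I(u,p)+\varepsilon_n\|u_n-u\|_{W^{1,q}}+o(1).$$
By (H1) the sequence $u_n$ is bounded. Hence it is a minimizing sequence for $I(\cdot,p)$. □

In particular, for integrands satisfying (H1) and (H2), the Tikhonov hypothesis of [2, Theorem 4.1] holds at $p_0(t,s)=p(t)\cdot s$ for a generic continuous $p$.

## 5. Examples

To construct rough functions we use the following observation. Suppose that $h_n\to0$, that $\rho_n/h_n\to\infty$, and that

$$\sup_t\operatorname{dist}(p_{n,t},\mathcal K)\to0\quad\text{for some compact set }\mathcal K\subset\mathcal G. \tag{5.1}$$

Then all the $p_{n,t}$ lie in one compact subset of $\mathcal X$. By Prokhorov's theorem, $p$ is rough along a subsequence of these scales.

**Example 5.1.** For $0<\theta<1$, the function with components
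$$p_j(t)=\sum_{i\ge0,\ i\equiv j\ (\mathrm{mod}\ N)}2^{-i\theta}\cos(2^it)$$
is rough. Take $h_n=2^{-Nn}$ and $\rho_n=h_n^\theta$. Let $\mathcal K$ consist of the paths
$$\gamma_j(x)=\sum_{i\in\mathbf Z,\ i\equiv j\ (\mathrm{mod}\ N)}2^{-i\theta}\big[\cos(2^ix+\phi_i)-\cos\phi_i\big]$$
with arbitrary phases $\phi_i$. The series converges uniformly in $x$ and in the phases, so $\mathcal K$ is compact. Each $p_{n,t}$ is such a series restricted to $i\ge-Nn$, which gives the convergence in (5.1).

To see that $\mathcal K\subset\mathcal G$, take $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$. As $l\to\infty$ with $l\equiv j$, the Fourier transform of $\varphi\,e\cdot\gamma$ at the frequency $2^l$ has modulus $\frac12|e_j|2^{-l\theta}+o(2^{-l})$. If $e\cdot\gamma$ were of class $C^1$ on $[0,1]$, this would be $O(2^{-l})$, forcing $e=0$.

**Example 5.2.** Let $\omega$ be a concave modulus of continuity with $\omega(h)/h\to\infty$ as $h\to0$. We construct a rough function with modulus $C\omega$. Put
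$$\chi_j(x)=\operatorname{dist}\big(x-\tfrac j{4N},\tfrac12\mathbf Z\big),\qquad j=1,\dots,N.$$
Different components have their corners at different points. Hence the compact set $\mathcal K=\{\chi(\tau+\cdot)-\chi(\tau):\tau\in\mathbf R\}$ is contained in $\mathcal G$.

Put $\rho_n=2^{-n}\omega(h_n)$, choosing $h_n\to0$ so fast that
$$\frac{\rho_n}{h_n}\ge n\Big(1+\sum_{i<n}\frac{\rho_i}{h_i}\Big),\qquad\rho_n\le\frac{\rho_{n-1}}n.$$
Then $p(t)=\sum_n\rho_n\chi(t/h_n)$ satisfies (5.1). By concavity $\omega(h_n)\min\{1,h/h_n\}\le\omega(h)$, so $|p(t+h)-p(t)|\le C\omega(h)$.

The same set $\mathcal K$ shows that a generic continuous function is rough. For $n\ge3$ consider the functions $p$ such that, for some $h<1/n$, all the paths $h^{-1/2}(p(t+h\,\cdot)-p(t))$ are at distance less than $1/n$ from $\mathcal K$. They form an open set. It is dense, since it contains $p_0+\sqrt h\,\chi(\cdot/h)$ for every smooth $p_0$ and small $h$. On the intersection of these sets (5.1) holds.

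**Example 5.3.** The regularity in Example 5.2 cannot be improved. Suppose that some projection of $p$, say $p_1$, is Lipschitz with constant less than $M$. Take $q=4$,
$$f=(v_1^2-M^2)^2+\tfrac12s_1^2+\sum_{j\ge2}v_j^4,$$
and require $u_1=-p_1$ at the end points. The problem splits into its components. Up to a constant, the first one is
$$\int_0^1\big[(\dot u_1^2-M^2)^2+\tfrac12(u_1+p_1)^2\big]dt.$$
As in Bolza's classical example, the infimum is zero and is not attained.

**Example 5.4.** Semiconcavity in $s$ cannot be replaced by Lipschitz continuity. Given any continuous $p$, take $f=(|v|^2-1)^2+M|s|$ with $M>\|p\|_\infty$, and zero boundary data. Then $I(\cdot,p)$ is positive on $W$ and has infimum zero.

Likewise, an end point constraint cannot simply be added in Theorem 3.6(1). Consider $\dot u_1=a\in[-1,1]$, $\dot u_2=u_1^2$, $u(0)=u(1)=0$, with $\ell=0$. The only admissible trajectory is $u=0$. So the equal mixture of $a=1$ and $a=-1$ is optimal for every $p$.

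**Example 5.5.** The conclusion $|\Sigma(u)|=0$ fails for extremals. Let $N=2$, let $p$ be any continuous function, and take $q=6$ and
$$f=\big((|v|^2-M^2)^+\big)^3+s_1v_2-s_2v_1,\qquad M>\|p\|_\infty.$$
This integrand is convex in $v$ and satisfies (H1) and (H3). Every curve with $\dot u=\frac12(p_2,-p_1)$ solves the Euler–Lagrange equation and satisfies the Weierstrass condition. Its derivative stays inside the disc where $f$ is affine in $v$, so $\Sigma(u)=[0,1]$. When $p$ is rough, Theorem 3.5 shows that none of these extremals is a minimizer.

## References

[1] G. Aubert, R. Tahraoui: Théorèmes d'existence pour des problèmes du calcul des variations, J. Differential Equations 33 (1979) 1–15.

[2] S. Bertirotti: Wellposedness in the calculus of variations, J. Convex Anal. 7 (2000) 299–318.

[3] R. Catellier, M. Gubinelli: Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016) 2323–2366.

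[4] A. Cellina, G. Colombo: On a classical problem of the calculus of variations without convexity assumptions, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990) 97–106.

[5] A. Cellina, C. Mariconda: The existence question in the calculus of variations: a density result, Proc. Amer. Math. Soc. 120 (1994) 1145–1150.

[6] F. H. Clarke, R. B. Vinter: Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc. 289 (1985) 73–98.

[7] A. L. Dontchev, T. Zolezzi: Well-posed Optimization Problems, Lecture Notes in Math. 1543, Springer, Berlin, 1993.

[8] N. Fusco, P. Marcellini, A. Ornelas: Existence of minimizers for some non convex one-dimensional integrals, Portugal. Math. 55 (1998) 167–185.

[9] M. Hairer, N. S. Pillai: Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, Ann. Probab. 41 (2013) 2544–2598.

[10] A. D. Ioffe, A. J. Zaslavski: Variational principles and well-posedness in optimization and calculus of variations, SIAM J. Control Optim. 38 (2000) 566–581.

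[11] D. H. Jacobson, J. L. Speyer: Necessary and sufficient conditions for optimality for singular control problems: a limit approach, J. Math. Anal. Appl. 34 (1971) 239–266.

[12] B. P. Molinari: Nonnegativity of a quadratic functional, SIAM J. Control 13 (1975) 792–806.

[13] L. W. Neustadt: The existence of optimal controls in the absence of convexity conditions, J. Math. Anal. Appl. 7 (1963) 110–117.

[14] J.-P. Raymond: Existence theorems in optimal control problems without convexity assumptions, J. Optim. Theory Appl. 67 (1990) 109–132.

[15] G. Savaré: Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998) 176–201.

[16] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[17] M. A. Sychev: Necessary and sufficient conditions in semicontinuity and convergence theorems with a functional, Sb. Math. 186 (1995) 847–878.

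[18] A. Visintin: Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984) 439–466.

[19] J. Warga: Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.

[20] A. J. Zaslavski: Generic existence of solutions of nonconvex optimal control problems, Abstr. Appl. Anal. 2005, no. 4, 375–421.

[21] T. Zolezzi: Well-posedness criteria in optimization with application to the calculus of variations, Nonlinear Anal. 25 (1995) 437–453.
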